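# Reduction of Dimension in Vector Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programming is known to be equivalent to Chebyshev linear approximation with real residuals. We show that Chebyshev approximation with residuals in $\mathbb R^n$ can be reduced to Chebyshev approximation with residuals in $\mathbb R^k$ if and only if no power of two $s$ satisfies $k\le s<n$.

**Key words** Linear approximation, Chebyshev approximation, extended formulations, sums of squares.

Vaserstein (2006a, 2006b) reduced linear programming to $l^\infty$ and $l^1$ linear approximation. In many approximation problems the residuals are complex numbers or vectors. In this paper we determine when the dimension of the residuals can be lowered by adding functions and variables. It can be lowered from 4 to 3 and from 8 to 5, but not from 3 to 2 or from 5 to 4.

## Definitions

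We write $|\cdot|$ for the Euclidean norm, and $B^n$, $S^{n-1}$ for the closed unit ball and the unit sphere in $\mathbb R^n$. For columns over any field, $\langle a,b\rangle=\sum a_ib_i$ and $|a|^2=\langle a,a\rangle$. The powers of two are $1,2,4,\ldots$

A *Chebyshev problem with residuals in* $\mathbb R^n$, or an *$n$-problem*, is
$$\max(|f_1|,\ldots,|f_m|)\to\min, \tag{1}$$
where $f_i:\mathbb R^d\to\mathbb R^n$ are affine maps. Real and complex Chebyshev approximation have $n=1$ and $n=2$.

One problem *reduces* to another if an affine map takes the set of optimal solutions of the second onto that of the first. The reductions of symmetric games in Vaserstein (2006a, 2006b) are of this kind.

## Statement of results

**Theorem 1.** *Suppose that no power of two $s$ satisfies $k\le s<n$. Then every $n$-problem reduces to a $k$-problem. More precisely, there are $p,q$, depending only on $n$ and $k$, such that (1) reduces to a $k$-problem with at most $pm+1$ functions of at most $d+qm+1$ variables. The new data are obtained by rational operations, including one least squares fit.*

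**Theorem 2.** *Suppose that a power of two $s$ satisfies $k\le s<n$. Then the $n$-problem $\max(1,|x|)\to\min$, $x\in\mathbb R^n$, reduces to no $k$-problem of any size.*

In geometric terms, $B^n$ is an affine image of an affine section of a finite product $B^k\times\cdots\times B^k$ if and only if $\lceil\log_2n\rceil\le\lceil\log_2k\rceil$. In particular, $B^3$ is not a projection of a section of any polydisc. Theorem 2 concerns exact reformulation, not running time.

The Remark in Vaserstein (2006a) compares the reduction of that paper with a direct one, which only rewrites the objective function. Theorem 1 has no direct version, even with additional variables.

**Theorem 3.** *If $|x|=\min_u\max_j|g_j(x,u)|$ for all $x\in\mathbb R^n$, where the $g_j$ are finitely many affine maps with values in $\mathbb R^k$, then $k\ge n$.*

If each residual may be bounded by its own variable, there is no obstruction for $k\ge2$. Every ball is a projection of a set given by constraints $|g|\le t$ with $g\in\mathbb R^2$ and $t$ affine (see Ben-Tal and Nemirovski, 2001). The same holds for every compact convex semialgebraic set with Nash-smooth boundary of positive curvature (Scheiderer, 2025). In a Chebyshev problem, all residuals share one bound.

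The closest earlier results known to us are those of Wood (1968) and Kummer (2016). Wood proved that polynomial maps $S^{n-1}\to S^{k-1}$ are constant under the hypothesis of Theorem 2. This does not give Theorem 2, because the maps arising there need not be polynomial. Kummer used Pfister's theory to bound from below the size of a linear matrix inequality describing a ball without additional variables. For semidefinite descriptions with additional variables, see Li and Shu (2026).

Our passage from the identity (4) below to a description of the ball follows the factorization method of Yannakakis (1991) and Gouveia, Parrilo and Thomas (2013).

We use basic facts about semialgebraic sets (Bochnak, Coste and Roy, 1998) and three classical theorems (Lam, 2005). All fields have characteristic 0.

* **Pfister.** If $s$ is a power of two and $a,b\in F^s$, then $|a|^2|b|^2-\langle a,b\rangle^2$ is a sum of $s-1$ squares in the field $F$.
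* **Cassels.** In $\mathbb R(t_1,\ldots,t_r)$, the element $1+\sum t_i^2$ is not a sum of $r$ squares, and $\sum t_i^2$ is not a sum of $r-1$ squares.
* **Springer.** A quadratic form over $F$ with a nontrivial zero in an extension of odd degree has a nontrivial zero in $F$.

## Proof of Theorem 1

If $n\le k$, we append zeros to the residuals. So let $k<n$, and let $s$ be the largest power of two below $n$. Then $s<k<n\le2s$, hence $k\ge3$.

We will describe $B^n$ by constraints in $\mathbb R^k$, using rational maps from $S^{n-1}$ to $S^{k-1}$. These maps are built from reflections.

**Lemma 1.** *There are a polynomial $D\in\mathbb Q[x]$, not identically zero on $S^{n-1}$, and $k\times k$ matrices $P_1,\ldots,P_N$ with entries in $D^{-1}\mathbb Q[x]$, with the following properties. On $X=\{x\in S^{n-1}:D(x)\ne0\}$, each $P_i(x)$ is an orthogonal projection of rank one. The real algebra $\mathcal A$ of functions on $X$ generated by 1 and the entries of the $P_i$ contains $x_1,\ldots,x_n$.*

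*Proof.* Let $F$ be the field of rational functions on the sphere with rational coefficients. Our matrices are $zz^T/|z|^2$ for the following columns $z\in F^k$, and $D$ is a common denominator.

First take $z=(1,x_i,0,\ldots,0)$ for each $i$. This gives the entry $x_i/(1+x_i^2)$.

Next let $\alpha$ be the sum of any $s$ of the squares $x_1^2,\ldots,x_n^2$. Then $1-\alpha$ is a sum of $n-s\le s$ squares. By Pfister's theorem, $\alpha(1-\alpha)=|c|^2$ with $c\in F^s$. Take $z=(\alpha,c,0,\ldots,0)$. Then $|z|^2=\alpha$, and the first diagonal entry of the matrix is $\alpha$.

Subtracting two such entries gives $x_i^2-x_j^2\in\mathcal A$. Summing over $j$ gives $nx_i^2-1\in\mathcal A$. Hence $1+x_i^2\in\mathcal A$, and so $x_i\in\mathcal A$. ∎

Put $R_i=I-2P_i$. A *matrix word* of length $l\ge0$ is a function on $X$ of the form
$$W=O_0R_{i_1}O_1\cdots R_{i_l}O_l,$$
where the $O_\nu$ are constant orthogonal matrices. A *word* of length $l$ is $w=Wv$, where $v$ is a constant unit vector. Thus $w$ maps $X$ to $S^{k-1}$. The word is *rational* if $v$ and the $O_\nu$ are rational.

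Fix $y\in X$ until the end of Lemma 4. With each word we associate the function
$$[w](x)=1-\langle w(x),w(y)\rangle=\tfrac12|w(x)-w(y)|^2 .$$
Let $\mathcal C_l$ be the convex cone generated by the functions $[w]$ for words of length at most $l$. Its linear span $\mathcal E_l$ is finite-dimensional, since it consists of polynomials of degree at most $l$ in the entries of the $P_i$. Choose $\omega$ in the relative interior of $\mathcal C_9$.

**Lemma 2.** *The function $\omega$ is in the relative interior of $\mathcal C_l$ for every $l\ge9$.*

*Proof.* Fix $l\ge1$ and $i_1,\ldots,i_l$. Write $R_i=R_i(y)\cdot R_i(y)R_i$ in a matrix word $W$, and move the constant factors to the left by conjugation. We obtain
$$[Wv]=1-v^TT_1\cdots T_lv,\qquad T_\nu=G_\nu R_{i_\nu}(y)R_{i_\nu}G_\nu^T, \tag{2}$$
with constant orthogonal matrices $G_\nu$. Every choice of the $G_\nu$ occurs, because $T_1\cdots T_l$ is itself a matrix word of length $l$, equal to $I$ at $y$.

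Let $a_\nu$ be a unit vector with $P_{i_\nu}(y)=a_\nu a_\nu^T$, and put $\sigma_\nu=1-a_\nu^TP_{i_\nu}a_\nu$. Let $H_\nu$ be independent random matrices, each uniformly distributed on the group of orthogonal matrices fixing $a_\nu$. The mean of $H_\nu P_{i_\nu}H_\nu^T$ is
$$(1-\sigma_\nu)a_\nu a_\nu^T+\frac{\sigma_\nu}{k-1}(I-a_\nu a_\nu^T).$$
Replace $G_\nu$ by $G_\nu H_\nu$ in (2). Since $H_\nu$ commutes with $R_{i_\nu}(y)$, the mean of $T_\nu$ is $I-\sigma_\nu M(b_\nu)$, where
$$b_\nu=G_\nu a_\nu,\qquad M(b)=2bb^T+\frac2{k-1}(I-bb^T).$$
Here $b_1,\ldots,b_l$ can be any unit vectors. Denote the original function (2) by $g$. By independence, the mean of the randomized function is
$$\bar g=1-v^T(I-\sigma_1M(b_1))\cdots(I-\sigma_lM(b_l))v. \tag{3}$$

The mean of a continuous map from a compact group to $\mathcal E_l$ lies in the relative interior of the convex hull of its values. Otherwise a supporting hyperplane would give a nonzero continuous nonnegative function with mean zero. Since $g$ is one of the values,
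$$\bar g\in\mathcal C_l\quad\text{and}\quad \bar g-\delta g\in\mathcal C_l\ \text{ for some }\delta>0.$$

Expanding (3), we get $(-1)^{l+1}\kappa\,\sigma_1\cdots\sigma_l$ plus a linear combination of shorter nonempty products of the $\sigma_\nu$, where
$$\kappa=v^TM(b_1)\cdots M(b_l)v .$$
Taking all $b_\nu=v$ gives $\kappa=2^l$. By induction on $l$, it follows that every product $\sigma_1\cdots\sigma_l$ lies in $\mathcal E_l$. So the shorter products lie in $\mathcal E_{l-1}$.

For $l\ge10$ we can also make $\kappa$ negative. The matrix $M(b)$ preserves the direction of $b$. It takes a vector at angle $45^\circ$ from $b$ to a vector at angle $\arctan\frac1{k-1}<27^\circ$ from $b$; here we use $k\ge3$. By continuity, a suitable $M(b)$ turns a given vector within a given plane containing it, in either direction, through any prescribed angle up to $18^\circ$. So $l$ such matrices can take $v$ to a negative multiple of $v$.

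Let $l\ge10$. As both signs of $\kappa$ occur, both $\pm\sigma_1\cdots\sigma_l$ belong to the cone $\mathcal C_l+\mathcal E_{l-1}$. For every $g$ of the form (2), this cone therefore contains $-\bar g$, and hence also $-\delta g=(\bar g-\delta g)-\bar g$. Thus $\mathcal E_l=\mathcal C_l+\mathcal E_{l-1}$. By induction, $\mathcal E_l=\mathcal C_l+\mathcal E_9$.

Now write any $f\in\mathcal E_l$ as $f'+f''$ with $f'\in\mathcal C_l$ and $f''\in\mathcal E_9$. For small $\varepsilon>0$ we have $\omega+\varepsilon f''\in\mathcal C_9$, so $\omega+\varepsilon f\in\mathcal C_l$. This proves the lemma. ∎

**Lemma 3.** *If $h\in\mathcal A$ and $h(y)=0$, then $h^2$ is in the closure of $\mathcal C_l$ for some $l$.*

*Proof.* Let $\mathcal G$ be the real span of the functions $WYW^T$, where $W$ is a matrix word and $Y$ is a constant skew-symmetric matrix. This space is invariant under conjugation by matrix words. Let $\mathcal B$ be the space of functions $\varphi$ such that $\varphi Y\in\mathcal G$ for all such $Y$. It contains 1. We claim that it contains $\mathcal A$.

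First, every entry of every $Z\in\mathcal G$ is in $\mathcal B$. Indeed, for $i\ne j$, average $\eta_i\eta_j\,{\rm diag}(\eta)Z\,{\rm diag}(\eta)$ over $\eta\in\{\pm1\}^k$. The result is $Z_{ij}(e_ie_j^T-e_je_i^T)$, and we can conjugate it by permutation matrices.

Now let $\varphi\in\mathcal B$, $Y_0=e_1e_2^T-e_2e_1^T$, and $P=OP_iO^T$ with $O$ constant and orthogonal. Since $PY_0P=0$, the space $\mathcal G$ contains
$$(I-2P)\varphi Y_0(I-2P)=\varphi\,(Y_0-2PY_0-2Y_0P).$$
The $(3,2)$ entry of this matrix is $-2\varphi P_{31}$. So $\mathcal B$ is closed under multiplication by $a^TP_ib$ for every orthonormal pair $a,b$. These functions include the off-diagonal entries of $P_i$ and half the differences of its diagonal entries. Since the trace of $P_i$ is 1, the claim follows.

Thus $hY_0=\sum_{\nu=1}^r W_\nu Y_\nu W_\nu^T$ for some matrix words $W_\nu$ and constant skew-symmetric $Y_\nu$. Consider the word
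$$w_\varepsilon=\Big(\prod_{\nu=1}^r W_\nu\exp(\varepsilon Y_\nu)W_\nu^T\Big)e_2=e_2+\varepsilon he_1+O(\varepsilon^2).$$
Its length $l$ does not depend on $\varepsilon$. As $\varepsilon\to0$, we have $2\varepsilon^{-2}[w_\varepsilon]\to h^2$ pointwise, and hence in the finite-dimensional space $\mathcal E_l$. ∎

**Lemma 4.** *There are rational words $w_1,\ldots,w_r$ and numbers $\lambda_j\ge0$ such that*
$$1-\langle x,y\rangle=\sum_{j=1}^r\lambda_j\big(1-\langle w_j(x),w_j(y)\rangle\big)\quad\text{for all }x\in X. \tag{4}$$

*Proof.* Let $\mathcal I\subset\mathcal A$ be the ideal of functions vanishing at $y$. It is generated by the functions $\varphi-\varphi(y)$, where $\varphi=g/D$ runs over the entries of the $P_i$. We have
$$D(y)(\varphi-\varphi(y))=(g-g(y))-\varphi\,(D-D(y)).$$
By Lemma 1, $\mathcal A$ contains all polynomials in $x$. So $\mathcal I$ is generated by the functions $\xi_i=x_i-y_i$. Every $[w]$ lies in $\mathcal I^2$, hence
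$$\omega=2\sum_{i,j}\varphi_{ij}\xi_i\xi_j,\qquad\varphi_{ij}\in\mathcal A.$$

For every $\varphi\in\mathcal A$ there is a number $C>0$ such that $C-\varphi^2$ is a sum of squares in $\mathcal A$. This holds for the entries of $P_i$, whose squares add up to 1. It passes to sums and products by the standard identities
$$2C+2C'-(\varphi+\psi)^2=2(C-\varphi^2)+2(C'-\psi^2)+(\varphi-\psi)^2,$$
$$CC'-\varphi^2\psi^2=C'(C-\varphi^2)+\varphi^2(C'-\psi^2).$$
Choose one $C$ for all the $\varphi_{ij}$. Then
$$n(1+C)|x-y|^2-\omega=\sum_{i,j}\Big((\xi_i-\varphi_{ij}\xi_j)^2+(C-\varphi_{ij}^2)\xi_j^2\Big)$$
is a sum of squares of elements of $\mathcal I$. By Lemma 3 it lies in the closure of some $\mathcal C_l$ with $l\ge9$. Adding $\omega$ and using Lemma 2, we see that $|x-y|^2=2-2\langle x,y\rangle$ lies in the relative interior of $\mathcal C_l$.

Rational points are dense in the orthogonal group and in the sphere. So the rational words of length at most $l$ generate a dense convex subcone of $\mathcal C_l$. Such a subcone contains the relative interior. ∎

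**Lemma 5.** *There are rational matrices $A_j,A_j'$ and rational columns $c_j\in\mathbb R^k$ with $|c_j|<1$, for $j=1,\ldots,p$, such that $x\in B^n$ if and only if*
$$|A_jx+A_j'u+c_j|\le1\quad(j=1,\ldots,p) \tag{5}$$
*for some $u\in\mathbb R^q$.*

*Proof.* Words that are constant on $X$ can be dropped from (4). For each finite list of nonconstant rational words, the set of $y\in X$ for which (4) holds with some $\lambda_j\ge0$ is semialgebraic. By Lemma 4, these countably many sets cover $X$. So one of them has positive measure, and hence contains a nonempty open subset $\Omega$ of the sphere. Fix the corresponding list $w_1,\ldots,w_r$.

Let $\Gamma$ be the convex hull of the points $(x,w_1(x),\ldots,w_r(x))$, $x\in X$, and let $L$ be its affine hull. The space $L$ is defined over $\mathbb Q$, since rational points are dense in $X$. Put
$$Q=\{x:\ (x,z_1,\ldots,z_r)\in L\text{ for some }z_1,\ldots,z_r\in B^k\}.$$
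This set is closed and convex and contains $X$. So it contains $B^n$.

For $y\in\Omega$, the affine relation (4) extends to $L$:
$$1-\langle x,y\rangle=\sum\lambda_j(1-\langle z_j,w_j(y)\rangle).$$
Therefore $\langle x,y\rangle\le1$ for all $x\in Q$ and $y\in\Omega$.

The relative interior of $\Gamma$ projects onto the interior of $B^n$. On this relative interior all $|z_j|<1$, because the $w_j$ are nonconstant. So $L$ contains a point $(0,c_1,\ldots,c_r)$ with all $|c_j|<1$, and we can take this point rational. Then $L$ has a rational parametrization $z_j=A_jx+A_j'u+c_j$. This describes $Q$ in the form (5).

Finally, choose finitely many rational orthogonal matrices $O$ such that the sets $O^T\Omega$ cover the sphere. Then $x\in B^n$ if and only if $Ox\in Q$ for each of them. Write these conditions with separate variables $u$. ∎

Now we reduce (1). Let $t$ be its optimal value, and put $\gamma=\max|c_j|<1$.

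Let $r_1,\ldots,r_m$ be the residuals of the least squares fit $\sum|f_i|^2\to\min$. If they all vanish, then $t=0$, and we put $\varepsilon=1$. Otherwise $t>0$, and we let $\|r\|_1$ be the sum of the absolute values of all their entries. For every $x$ we have $\sum|r_i|^2=\sum\langle r_i,f_i(x)\rangle$, so $\sum|r_i|^2\le t\|r\|_1$. We put
$$\varepsilon=(1-\gamma)\sum|r_i|^2/\|r\|_1,\qquad\text{so that}\quad 0<\varepsilon\le(1-\gamma)t.$$

Write $f_i(x)=F_ix+b_i$. The new variables are $\xi\in\mathbb R^d$, $\tau\in\mathbb R$ and $u_1,\ldots,u_m\in\mathbb R^q$. With the abbreviation $h=1-\varepsilon\tau$, our $k$-problem is
$$\max\Big(|h|,\ \max_{i,j}|A_j(F_i\xi+\tau b_i)+A_j'u_i+hc_j|\Big)\to\min. \tag{6}$$

Suppose that $x$ is optimal for (1). Take $\tau=1/(t+\varepsilon)$ and $\xi=\tau x$, so that $h=\tau t$. If $t>0$, apply Lemma 5 to $f_i(x)/t$, and let $u_i$ be $h$ times the resulting $u$. If $t=0$, take $u_i=0$. In both cases the objective function in (6) equals $t/(t+\varepsilon)$.

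Conversely, take any point, and let $T$ be the value of the objective function in (6) there. Put $\mu=(T-\gamma h)/(1-\gamma)$, so that $\mu\ge T\ge|h|$. For every $\mu'>\mu$,
$$|A_j(F_i\xi+\tau b_i)+A_j'u_i+\mu'c_j|\le T+(\mu'-h)\gamma\le\mu'.$$
Dividing by $\mu'$, applying Lemma 5 and letting $\mu'\to\mu$, we obtain
$$\max_i|F_i\xi+\tau b_i|\le\mu. \tag{7}$$
In particular, $\tau t\le\mu$. If $t>0$, it follows that
$$1=h+\varepsilon\tau\le h+\frac{\varepsilon\mu}t=\Big(1+\frac\varepsilon t\Big)T-\Big(1-\frac{\varepsilon\gamma}{(1-\gamma)t}\Big)(T-h).$$
The factor in parentheses before $T-h$ is positive. So $T\ge t/(t+\varepsilon)$, and equality forces $h=T$. This conclusion is obvious when $t=0$.

Thus at every optimal solution of (6) we have $\mu=h=T=t/(t+\varepsilon)$ and $\tau=1/(t+\varepsilon)$. By (7), $\xi/\tau$ is optimal for (1). So the linear map $x=(t+\varepsilon)\xi$ takes the optimal set of (6) onto that of (1). We do not need to know $t$ to apply it, since it equals $\xi/\tau$ on this set. Theorem 1 is proved.

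## Proof of Theorem 2

We start with a parity argument.

**Lemma 6.** *Let $V$ be $\mathbb R^n$ or $S^{n-1}$, where $n\ge2$, and let $K$ be the field of real rational functions on $V$. Suppose that a finite system of real polynomial equations in $(x,z)$ has exactly one real solution $z$ for each $x$ in a nonempty open set $U\subset V$. Then the system, with $x$ regarded as an element of $K^n$, has a solution $z$ in an extension $K'/K$ of odd degree.*

*Proof.* After shrinking $U$, we may assume that it is connected and that the solution $z(x)$ is semialgebraic and analytic on it. Its coordinates $z_\nu$ generate a finite extension $K'$ of $K$. Choose a primitive element $\theta=\sum\beta_\nu z_\nu$ with real $\beta_\nu$. Let $\Phi\in K[T]$ be its minimal polynomial, and write $z_\nu=Z_\nu(\theta)$ with $Z_\nu\in K[T]$.

Substituting $Z(T)$ for $z$ in the polynomials of the system gives multiples of $\Phi$. The polynomial $\sum\beta_\nu Z_\nu(T)-T$ is also a multiple of $\Phi$.

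Specialize at a point $x\in U$ where all coefficients in these relations are defined and the discriminant of $\Phi$ is nonzero. Distinct real roots of the specialized $\Phi$ give distinct real solutions of the system. So $\theta(x)$ is its only real root, and this root is simple. Hence $\deg\Phi$ is odd. ∎

The optimal set of $\max(1,|x|)\to\min$ is $B^n$. After scaling, the optimal set of a $k$-problem has the form
$$Q=\{u:|g_j(u)|\le1\text{ for all }j\},$$
where $u$ runs over an affine space and the $g_j$ are affine maps to $\mathbb R^k$. (If the optimal value is 0, the list of the $g_j$ is empty.) We show that no affine map $\pi$ can take such a set to a subset of $B^n$ containing a nonempty open part of $S^{n-1}$.

Suppose that $\pi$ does so. For $y$ in that open part, let $Q_y=\{u\in Q:\pi(u)=y\}$. Let $J(y)$ be the set of $j$ such that $|g_j|=1$ on all of $Q_y$. By strict convexity of $B^k$, these $g_j$ are constant on $Q_y$. By averaging, there is $u_y\in Q_y$ with $|g_j(u_y)|<1$ for all other $j$.

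The set $J(y)$ depends semialgebraically on $y$. So it equals a fixed set $J$ on a nonempty open subset $U$ of the sphere. Let $g_J=(g_j)_{j\in J}$, and let $L$ be the image of this affine map.

If $g_J(u)=g_J(u')$ and $y\in U$, then $u_y\pm\delta(u-u')\in Q$ for small $\delta>0$. Hence $y\pm\delta(\pi(u)-\pi(u'))\in B^n$, which forces $\pi(u)=\pi(u')$. So $\pi=\psi\circ g_J$ for an affine map $\psi$. Consider the system
$$z\in L,\qquad\psi(z)=x,\qquad|z_j|^2=1\quad(j\in J). \tag{8}$$
For $x=y\in U$ it has the solution $g_J(u_y)$. If $g_J(u)$ is any real solution, then $u_y+\delta(u-u_y)\in Q_y$ for small $\delta>0$, so $g_J(u)=g_J(u_y)$. By Lemma 6, the system (8) has a solution in an extension $K'$ of odd degree of the function field $K$ of the sphere.

Now we look at infinity. Put
$$\tau=1/x_1,\quad t_i=x_i/x_1,\quad F=\mathbb R(t_2,\ldots,t_{n-1}),\quad\Delta=1+t_2^2+\cdots+t_{n-1}^2.$$
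Then $K=F(\tau,t_n)$ with $t_n^2=\tau^2-\Delta$. The $\tau$-adic valuation of $F(\tau)$ extends to a discrete valuation of $K$ with residue field $F(\sqrt{-\Delta})$. The valuation of $x_1$ is negative.

The sum of $k$ squares has no nontrivial zero in this residue field. Indeed, after appending zeros, such a zero would be $a+b\sqrt{-\Delta}$ with $a,b\in F^s$ and
$$|a|^2=\Delta|b|^2,\qquad\langle a,b\rangle=0.$$
Since $F$ can be ordered, $|b|^2\ne0$. By Pfister's theorem, $\Delta=|a|^2|b|^2/(|b|^2)^2$ would be a sum of $s-1\le n-2$ squares in $F$. This contradicts Cassels' theorem.

The odd number $[K':K]$ is the sum, over the extensions of our valuation to $K'$, of the ramification index times the residue degree. So some extension has odd residue degree. By Springer's theorem, the sum of $k$ squares has no nontrivial zero in its residue field either.

It follows that all coordinates of each $z_j$ in (8) have nonnegative valuation. Otherwise we could divide $|z_j|^2=1$ by the square of a coordinate of least valuation and get a nontrivial zero in the residue field. But $x_1$ is a real affine function of these coordinates, so its valuation is nonnegative too. This contradiction proves Theorem 2.

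## Proof of Theorem 3

We may assume that $n\ge2$. For $x\ne0$, let
$$Q_x=\{u:|g_j(x,u)|\le|x|\text{ for all }j\},$$
and let $J(x)$ be the set of $j$ for which equality holds on all of $Q_x$. As above, some $u_x\in Q_x$ satisfies all the other inequalities strictly. Since the minimum equals $|x|$, the set $J(x)$ is nonempty. It equals a fixed set $J$ on a nonempty open set $U\subset\mathbb R^n$.

Let $L$ be the image of the affine map $(x,u)\mapsto(x,g_J(x,u))$. The argument used for (8) shows that the system
$$(x,z)\in L,\qquad|z_j|^2=|x|^2\quad(j\in J)$$
has exactly one real solution for each $x\in U$. By Lemma 6 and Springer's theorem, the quadratic form
$$\zeta_1^2+\cdots+\zeta_k^2-|x|^2\zeta_0^2$$
has a nontrivial zero over $\mathbb R(x_1,\ldots,x_n)$. Since this field can be ordered, $\zeta_0\ne0$. So $|x|^2$ is a sum of $k$ squares of rational functions, and Cassels' theorem gives $k\ge n$.

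**Remark.** The usual reduction of a linear program to a game recovers the solution by a division. Theorem 2 remains true if we allow this, provided that we use the problem $\max(1,|x|,|x'|)\to\min$.

Indeed, suppose that $(\pi,\pi')/\rho$ maps $Q$ onto $B^n\times B^n$, where $\pi,\pi',\rho$ are affine and $\rho>0$ on $Q$. Put $Q_y=\{u\in Q:\pi(u)=\rho(u)y\}$, and choose $J,U,u_y$ as before. The function $\rho-\langle\pi,y\rangle$ is nonnegative on $Q$ and vanishes at $u_y$. So $g_J(u)=g_J(u')$ implies
$$\rho(u)-\rho(u')=\langle\pi(u)-\pi(u'),y\rangle\quad\text{for all }y\in U.$$
Since $U$ lies in no hyperplane, $\rho(u)=\rho(u')$. Thus $\rho$ is constant on each $Q_y$ with $y\in U$.

Similarly, $\rho$ equals a constant $\rho_0$ on some nonempty fiber of $\pi'/\rho$, and this fiber meets every $Q_y$. So $\pi/\rho_0$ maps $Q\cap\{\rho=\rho_0\}$ to a subset of $B^n$ containing $U$. We have shown this to be impossible.

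**Remark.** Vaserstein (2006a) asked whether $l^\infty$ approximation reduces to $l^1$ approximation, and Vaserstein (2006b) gave a positive answer. For vector residuals, and reductions in our sense, the answer is negative. On the optimal set of $\sum|f_i|\to\min$ each $|f_i|$ is affine, so each $f_i$ stays in a ray from the origin. These rays and one linear equation define the optimal set, which is therefore a polyhedron. The disc is not an affine image of a polyhedron.

**Remark.** The matrices in Lemma 5 are found once for each pair $n,k$. In principle this can be done by listing rational candidates and testing (5) with Tarski's decision procedure. Our proof gives no estimate for $p$ and $q$, and we do not know whether they can be bounded by a polynomial in $n$.
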